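# Weisfeiler and Leman Cannot Run: Non-Strict Neighborhood Comparison Takes Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriege's node-centric walk kernels reach the expressiveness of the Weisfeiler-Leman test through a re-encoding step and, for a finite parameter $\alpha$, compare neighborhoods non-strictly. They are computed on the direct product graph in quadratic time, and improving this was left open. We show that no polynomial improvement is possible under the Orthogonal Vectors Hypothesis, even for very coarse approximation. For every fixed rational $\alpha>0$, telling a node similarity above $0.99$ from one below $0.01$ takes essentially quadratic time. This holds on unlabeled graphs of bounded degree with logarithmically many iterations. A corresponding bound holds for the graph kernel. Both features are needed for hardness: with strict comparison, or without re-encoding, near-linear time suffices.

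## 1 Introduction

Random walk kernels [9] compare graphs through their direct product, whose size is quadratic. The Weisfeiler-Leman subtree kernel [16] avoids this cost, but only registers whether two neighborhoods are identical. Kriege [14] connected the two methods. His algorithm applies a Gaussian kernel with parameter $\alpha$ to the walks starting at two nodes, and optionally feeds the result back into the next iteration. With this re-encoding it reproduces the Weisfeiler-Leman labels as $\alpha\to\infty$ and relaxes them for finite $\alpha$. He names the running time as a problem for future work.

There are reasons to expect a faster method. Classical random walk kernels admit algebraic accelerations [17] and randomized estimators that avoid the product graph [6, 11]. Several deep kernels admit fast approximate feature maps [20].

The closest lower bounds known to us leave room for such methods. Backurs, Indyk and Schmidt [3] showed that summing a Gaussian kernel matrix takes almost quadratic time under the Strong Exponential Time Hypothesis (SETH), when the kernel parameter grows with the input and the relative error is $\exp(-\omega(\log^2 n))$. Later bounds for Gaussian density estimation concern inverse polynomial error [1]. Finding a common word of two automata, or a string in a labeled graph, also takes quadratic time under SETH [18, 8]. This affects only exact walk counts.

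The usual form of such a reduction cannot produce a constant gap in a kernel value. It encodes each half of an Orthogonal Vectors instance in one of the two objects being compared. However, a normalized kernel can be estimated to constant accuracy from a constant number of random hyperplane signs per object [5], whereas Orthogonal Vectors contains set disjointness, which needs linear communication [13].

**Our contribution.** We prove that Kriege's algorithm with re-encoding has the optimal exponent, for every fixed rational $\alpha>0$ and every constant additive error below $1/2$. We first make the kernel simulate the intersection of two automata, which changes one kernel value by an inverse polynomial amount. We then use the re-encoding itself to amplify this change to almost the whole interval $[0,1]$. Both compared nodes depend on the entire instance, which avoids the obstacle above. The bound covers all randomized algorithms, including random features and sampling. For contrast, we show that a standard sketch approximates the kernel without re-encoding in near-linear time.

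## 2 Fundamentals

We fix notation, recall the kernels and state the hypothesis used.

### 2.1 Definitions and notation

Graphs are simple and undirected, with $n$ nodes and $m$ edges. The set of neighbors of $u$ is $\mathcal N(u)$, and $\{\!\{\cdot\}\!\}$ denotes a multiset. A *feature map* of a kernel $k$ is a map $f$ into a Hilbert space with $k(x,y)=\langle f(x),f(y)\rangle$. The Gaussian $\exp(-\alpha\|x-y\|^2)$ is a kernel on every Hilbert space, and it gives distinct points linearly independent feature vectors. Algorithms run on a word RAM, may be randomized, and succeed with probability at least $2/3$. The rational number $\alpha>0$ is fixed, and all constants may depend on it.

### 2.2 Node-centric walk kernels

Let $\phi_i(v)$ be the vector that counts the walks of length $i$ from $v$ by their label sequence. The *generalized $\ell$-walk node kernel* of [14] is

$$\hat k_\ell(u,v)=\exp\Big(-\alpha\sum_{i=0}^{\ell}\|\phi_i(u)-\phi_i(v)\|^2\Big).$$

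With its re-encoding line, Algorithm 1 of [14] computes a kernel denoted there by $\hat k^{+\mathrm{WL}}_i$, which we write as $R_i$. On unlabeled graphs, $R_0\equiv1$ and

$$R_i(u,v)=\exp\Big(-\alpha\sum_{j=0}^{i-1}\Big\|\sum_{w\in\mathcal N(u)}f_j(w)-\sum_{w\in\mathcal N(v)}f_j(w)\Big\|^2\Big),\tag{1}$$

where $f_j$ is a feature map of $R_j$. The sum in the exponent is the quantity $w^+_{uu}+w^+_{vv}-2w^+_{uv}$ of that algorithm. For bounded degree the algorithm uses $O(\ell n^2)$ arithmetic operations.

The associated graph kernel, in the Weisfeiler-Leman setting $\beta=0$ of [14], is

$$K_\ell(G,H)=\sum_{i=0}^{\ell}\sum_{u\in V(G)}\sum_{v\in V(H)}R_i(u,v),$$

with $R_i$ evaluated on the disjoint union.

### 2.3 Orthogonal vectors and common words

Given sets $A,B\subseteq\{0,1\}^d$ of size $N$, the *Orthogonal Vectors* problem asks whether some $a\in A$ and $b\in B$ are orthogonal. The *Orthogonal Vectors Hypothesis* (OVH) states that for every $\delta>0$ there is a $c$ such that no algorithm solves the instances with $d\le c\log N$ in time $O(N^{2-\delta})$. It follows from SETH for randomized algorithms [19, 12].

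A *layered automaton* has state sets $Q_0,\dots,Q_h$ and letters $\pm1$. Each state of $Q_k$, $k\ge1$, has exactly two incoming transitions from $Q_{k-1}$, which may coincide. Each state has at most four outgoing transitions. Let $\mathcal L(q)$ be the set of words read on paths from $Q_0$ to $q$. The following reduction is standard, cf. [18, 8].

**Lemma 1.** An Orthogonal Vectors instance yields a layered automaton with $h=d+\lceil\log_2N\rceil$, with $O(N)$ states per layer, and with states $q_A,q_B\in Q_h$ such that $\mathcal L(q_A)\cap\mathcal L(q_B)\neq\emptyset$ if and only if there is an orthogonal pair.

*Proof.* Repeat vectors until $N$ is a power of two. For $a\in A$ take a chain whose $k$th step reads $(-1)^{a_k}$. For $b\in B$ take a chain whose $k$th step reads $+1$ if $b_k=1$, and either letter otherwise. The two chains share a word exactly when $a\perp b$. Merge the chains of $A$, and separately those of $B$, along a complete binary tree reading $+1$. ∎

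## 3 The cost of comparing nodes

Our main result is the following.

**Theorem 2.** Assume OVH. For every rational $\alpha>0$ and every $\varepsilon\in(0,\frac12)$ there is a $\Delta$ with the following property. For every $\delta>0$ there is a $C$ such that no algorithm with running time $O(n^{2-\delta})$ distinguishes

$$R_\ell(u,v)\ge1-\varepsilon\qquad\text{from}\qquad R_\ell(u,v)\le\varepsilon,$$

given an unlabeled graph of maximum degree at most $\Delta$, two nodes $u,v$, and $\ell\le C\log n$.

We first show that its conditions cannot be dropped. We then describe re-encoding by circuits, use these to detect common words, and amplify the outcome.

### 3.1 Cases that take near-linear time

For $\alpha\to\infty$, the kernel $R_\ell$ tests equality of Weisfeiler-Leman labels [14], which takes time $O(\ell(n+m))$ [16]. For bounded degree and $\ell=o(\log n)$, the value $R_\ell(u,v)$ depends on only $n^{o(1)}$ nodes. Without re-encoding, recursive tensor sketches in the style of [2, 15] apply.

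**Proposition 3.** Let $0<\varepsilon\le1$. For a labeled graph, $(n+m)\operatorname{poly}(\ell,1/\varepsilon)$ arithmetic operations suffice to compute random vectors $\psi(v)$ of dimension $O((\ell+1)^2/\varepsilon^2)$ such that, for all $u,v$, the value $\exp(-\alpha\|\psi(u)-\psi(v)\|^2)$ estimates $\hat k_\ell(u,v)$ with mean squared error at most $\varepsilon^2$.

*Proof.* Let $\Sigma$ be the set of labels that occur, and let $k=\lceil4(\ell+1)/\varepsilon^2\rceil$. Let $M_0,\dots,M_\ell$ be $k\times k|\Sigma|$ matrices with independent uniform entries $\pm1/\sqrt k$. Put $S_i=M_i(I\otimes S_{i-1})$, where $S_{-1}\in\mathbb R^{k\times1}$ is a unit vector. For $i\ge1$, the vector $S_i\phi_i(v)$ is the $k\times k$ block of $M_i$ for the label of $v$, applied to $\sum_{w\in\mathcal N(v)}S_{i-1}\phi_{i-1}(w)$. Hence all vectors $\psi(v)=(S_i\phi_i(v))_{i\le\ell}$ can be computed in the stated time.

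For fixed $\xi$ we have $\mathbb E\|M_i\xi\|^2=\|\xi\|^2$ and $\mathbb E\|M_i\xi\|^4\le(1+2/k)\|\xi\|^4$. Induction and Minkowski's inequality give $\mathbb E\|S_i\xi\|^4\le(1+2/k)^{i+1}\|\xi\|^4$. If the true squared distance of $u$ and $v$ is zero, the estimate is exact. Otherwise the ratio $Z$ of the sketched to the true squared distance has mean $1$ and variance at most $(1+2/k)^{\ell+1}-1\le\varepsilon^2$. Finally, $|e^{-yZ}-e^{-y}|\le|Z-1|$ for all $y,Z\ge0$. ∎

### 3.2 Circuits and their properties

**Definition 4 (Terms and circuits).** A *term* of level $1$ is one of the numbers $0,1,2$. A term of level $i+1$ is a finite multiset of terms of level $i$. On each level we define a kernel $\kappa$, with feature map $f$, by

$$\kappa(X,Y)=\exp(-\alpha\|P(X)-P(Y)\|^2).$$

Here the *position* $P(X)$ is $X$ on level $1$ and $\sum_{x\in X}f(x)$ on higher levels.

A *circuit* has gates on levels $1,\dots,\ell$. A gate on level $1$ holds a term. Every other gate has a multiset of inputs on the level below and computes the multiset of their terms. All gates of a level must have the same number of inputs, the *arity* of the level. The circuit has *fan* at most $F$ if every arity is at most $F$ and every gate is used at most $F$ times, counting multiplicity.

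#### 3.2.1 Relation to unlabeled graphs

Call a graph *layered* if its nodes are partitioned into $V_0,\dots,V_\ell$ such that:

- edges join consecutive layers;
- for $i\ge1$, all nodes of $V_i$ have equally many upper neighbors;
- for $i\ge2$, all nodes of $V_i$ have equally many lower neighbors.

The term of a node in $V_1$ is its number of lower neighbors, which we require to be at most two. The term of a higher node is the multiset of the terms of its lower neighbors.

**Lemma 5.** Let $u,v\in V_i$ with $i\ge1$ have terms $X,Y$. Then $R_j(u,v)=1$ for $j<i$, and $R_i(u,v)=\kappa(X,Y)$.

*Proof.* We use induction on $j$, simultaneously for all layers $i\ge j$. The case $j=0$ is trivial. Consider the summand with index $k<j$ in expression (1) for $R_j(u,v)$. By induction $f_k$ is constant on $V_{i+1}$, so the upper neighbors cancel. If $k<i-1$, then $f_k$ is constant on $V_{i-1}$ and the lower neighbors cancel too. The only remaining case is $k=i-1$ and $j=i$. There the summand is $\|P(X)-P(Y)\|^2$, directly for $i=1$ and by induction otherwise. ∎

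**Lemma 6.** A circuit with $s$ gates, depth $\ell$ and fan at most $F$, where $F\ge2$, can be turned into an unlabeled layered graph with $O(Fs\ell)$ nodes and maximum degree at most $2F$. Each gate is represented by $2F$ nodes, and $R_\ell$ on the representatives of the top gates equals $\kappa$ on their terms. The time needed is linear in the size of the graph.

*Proof.* Proceed from the top level downward. For each gate on level $i+1$, including those already added, add a private *filler* gate on level $i$. Use it as often as needed to give that gate exactly $F$ inputs. Thus fillers have only fillers as inputs, and on level $1$ we let them hold $0$. All fillers of a level compute the same term. The positions of the original gates of a level are therefore shifted by a common vector, and by induction $\kappa$ among them is unchanged.

Each level now has at most $s$ gates. Add dummy gates until it has exactly $s$, again holding $0$ on level $1$. Give the other dummies $F$ inputs each, so that every gate below the top is used exactly $F$ times. This is possible because consecutive levels have equally many gates.

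Replace each gate by $2F$ nodes, and each input of multiplicity $t$ by a $t$-regular bipartite graph. Attach $x$ pendant nodes to each node of a level-$1$ gate holding $x$. Lemma 5 applies to the result. ∎

#### 3.2.2 Pairs and their symmetries

As in Grohe's simulation of monotone circuits by color refinement [10], signals are carried by pairs. A *pair* $x=(x^+,x^-)$ consists of two terms of the same level. We put $-x=(x^-,x^+)$ and

$$z(x)=f(x^+)-f(x^-),\qquad \partial x=P(x^+)-P(x^-),$$

$$\mu(x)=1-\kappa(x^+,x^-)=\tfrac12\|z(x)\|^2.$$

A single term $y$ is identified with the pair $(y,y)$.

For pairs $x_j$ and integers $t_j$, we define a pair $[\sum_jt_jx_j]$ on the next level. Take $|t_j|$ copies of $\operatorname{sign}(t_j)x_j$ for every $j$, and collect the first components in one multiset and the second components in another. This pair has arity $\sum_j|t_j|$ and satisfies $\partial[\sum_jt_jx_j]=\sum_jt_jz(x_j)$. In particular,

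$$\mu([tx])=1-\exp(-2\alpha t^2\mu(x)).\tag{2}$$

Pairs $e_1,\dots,e_r$ are *independent* if each $z(e_k)$ is nonzero and orthogonal to $f(e_j^+)$ and $f(e_j^-)$ for all $j\ne k$. Their $2r$ components are then distinct, and the transposition $\sigma_k$ of $e_k^+$ and $e_k^-$ preserves $\kappa$ on them. Extend $\sigma_k$ elementwise to all terms built from these components. By induction it preserves $\kappa$ on every level, so it acts as a linear isometry on the span of the feature vectors. Consequently, *a vector negated by $\sigma_k$ is orthogonal to every vector fixed by $\sigma_k$*.

**Lemma 7.** Let $x,y,e$ be pairs on the same level.

(a) Suppose $z(e)$ is orthogonal to all four differences $f(x^\pm)-f(y^\pm)$. Fix $t\ge1$ and put $\rho=1-\mu([te])$. For $a=\pm1$ let $z_a(x)=z([tx+te^+])+a\,z([tx+te^-])$. Then

$$\langle z_a(x),z_b(y)\rangle=\begin{cases}2(1+a\rho)\,\langle z([tx]),z([ty])\rangle&\text{if }a=b,\\0&\text{otherwise.}\end{cases}$$

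(b) Suppose $x$ and $y$ are built from independent pairs on a lower level, and one $\sigma_k$ exchanges the components of both. Then

$$\langle z(x),z(y)\rangle=2\kappa(x^+,y^-)\big(e^{\alpha\langle\partial x,\partial y\rangle}-1\big).$$

*Proof.* (a) Consider a component of $[tx+te^r]$ and one of $[ty+te^{r'}]$, where $r,r'\in\{+,-\}$. By Pythagoras, their kernel value is that of the corresponding components of $[tx]$ and $[ty]$, multiplied by $\rho$ if $r\ne r'$. Expanding the inner product gives the factor $1+ab+\rho(a+b)$.

(b) Write $P(x^\pm)=o\pm\partial x/2$ and $P(y^\pm)=o'\pm\partial y/2$. The symmetry fixes $o,o'$ and negates $\partial x,\partial y$. Hence

$$\|P(x^+)-P(y^\pm)\|^2=\|o-o'\|^2+\tfrac14\|\partial x\mp\partial y\|^2,$$

so $\kappa(x^+,y^+)=\kappa(x^+,y^-)e^{\alpha\langle\partial x,\partial y\rangle}$. The symmetry also gives $\langle z(x),z(y)\rangle=2\kappa(x^+,y^+)-2\kappa(x^+,y^-)$. ∎

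We use two products, the second of which is the parity gadget of Cai, Fürer and Immerman [4]:

$$x\circ e=\big[[x+e^+]+[x+e^-]\big],\qquad x*e=\big[[x+e^+]-[x+e^-]\big].$$

If $z(x)\perp z(e)$, then Lemma 7(a) gives

$$\mu(x\circ e)\ge\mu(x*e)=1-\exp\big(-4\alpha\,\mu([x])\,\mu([e])\big).\tag{3}$$

Independent pairs will take the place of node labels.

**Lemma 8.** For every sufficiently large constant $T$ and all $r\ge2$, a circuit of depth $O(r)$, size $O(r^2)$ and fan at most $T$ computes $r$ independent pairs with $\mu\ge\frac12$.

*Proof.* Let $o_k$ be the midpoint of the two positions of a pair $x_k$. Pairs with $\partial x_k\ne0$ are independent if $\partial x_k$ is orthogonal to $\partial x_j$ and to $o_j-o_k$ for all $j\ne k$. Indeed, the two positions of $x_k$ are then equally far from each position of $x_j$.

For $r=2$ take

$$\big(\{\!\{1,1,2,2\}\!\},\{\!\{0,0,1,1\}\!\}\big)\quad\text{and}\quad\big(\{\!\{0,0,2,2\}\!\},\{\!\{1,1,1,1\}\!\}\big).$$

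Their midpoints agree. Their position differences $2f(2)-2f(0)$ and $2f(0)+2f(2)-4f(1)$ are nonzero and orthogonal.

Given independent $e_1,\dots,e_r$ with $\mu\ge\frac12$, use two levels of arity two to form the $r+1$ pairs

$$e_1\circ e_2,\qquad e_2\circ e_1,\qquad e_1*e_2,\qquad [2[2e_k]]\quad(3\le k\le r).$$

Their position differences are negated by the symmetries in $\{\sigma_1\}$, $\{\sigma_2\}$, $\{\sigma_1,\sigma_2\}$ and $\{\sigma_k\}$, respectively, and fixed by the others. All midpoints are fixed by all symmetries. By (2) and (3), their values of $\mu$ are at least a positive constant depending only on $\alpha$. Hence they are independent.

After the initial step and after each extension, replace every pair $x$ by $[Tx]$. This preserves independence and, by (2), gives $\mu\ge\frac12$ for large $T$. ∎

We fix such a $T$, divisible by four and satisfying $\exp(-\alpha T^2/16)\le\frac12$.

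### 3.3 Detecting common words

By Lemma 7(b), re-encoding preserves whether the inner product of two symmetric pairs is zero or positive. Together with part (a), this lets us run an automaton without any approximation error.

**Proposition 9.** From the automaton of Lemma 1 we can construct a circuit of size $O(Nh^3)$, depth $O(h)$ and constant fan, with top pairs $w,w'$ satisfying $\mu(w)\ge\frac12$ and

- $\mu(w')=\mu(w)$ if there is no orthogonal pair;
- $\mu(w')\le\mu(w)-2^{-O(h)}$ otherwise.

*Proof.* Take independent pairs $e_0,\dots,e_h$ from Lemma 8, with symmetries $\sigma_0,\dots,\sigma_h$. Carry each pair upward by $e\mapsto[Te]$ until it is used, keeping its name. This preserves $\mu\ge\frac12$.

Put $t=T/2$, and let $x_q=e_0$ for $q\in Q_0$. For $q\in Q_k$ define, two levels above the pairs of $Q_{k-1}$,

$$x_q=\Big[\frac T4\sum_{(p,a)\to q}\big([tx_p+te_k^+]+a\,[tx_p+te_k^-]\big)\Big].$$

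The sum runs over the two transitions into $q$, with source $p$ and letter $a$. All these levels have arity $T$. To keep the fan constant, give each state a private copy of the circuit for the pairs $e_k$. Each copy has $O(h^2)$ gates, which gives the size bound.

We claim that there is a constant $\gamma>0$ such that, for $q,q'\in Q_k$,

$$\langle z(x_q),z(x_{q'})\rangle\ \begin{cases}=0&\text{if }\mathcal L(q)\cap\mathcal L(q')=\emptyset,\\\ge\gamma^k&\text{otherwise,}\end{cases}\qquad\text{and}\qquad\mu(x_q)\ge\tfrac12.\tag{4}$$

For $k=0$, both languages consist of the empty word and $\|z(e_0)\|^2\ge1$.

Let $k\ge1$. The symmetry $\sigma_k$ fixes the components of $x_p$ for $p\in Q_{k-1}$ and negates $z(e_k)$. Hence Lemma 7(a) applies with $\rho\le\frac12$, and

$$\langle\partial x_q,\partial x_{q'}\rangle=\frac{T^2}{16}\sum_{a=\pm1}\ \sum_{(p,a)\to q}\ \sum_{(p',a)\to q'}2(1+a\rho)\,\langle z([tx_p]),z([tx_{p'}])\rangle.\tag{5}$$

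Every factor $2(1+a\rho)$ is at least one.

The symmetry $\sigma_0$ exchanges the components of every $x_q$ and every $[tx_p]$. Terms of arity at most $T$ have kernel values at least $e^{-4\alpha T^2}$. For two such pairs $x,y$, Lemma 7(b) therefore shows that $\langle z(x),z(y)\rangle$ is zero if $\langle\partial x,\partial y\rangle$ is zero, and at least $2\alpha e^{-4\alpha T^2}\langle\partial x,\partial y\rangle$ if it is positive.

Apply this first to $[tx_p]$ and $[tx_{p'}]$. By induction, a summand of (5) is zero if $p$ and $p'$ share no word, and $\Omega(\gamma^{k-1})$ otherwise. The states $q,q'$ share a word exactly when some summand is of the second kind. Applying the same observation to $x_q$ and $x_{q'}$ proves the first part of (4) for a sufficiently small $\gamma$.

For $q=q'$, the sum in (5) contains a summand with $p=p'$, and $\|z([tx_p])\|^2\ge1$ by (2). Thus $\|\partial x_q\|^2\ge T^2/16$, which gives $\mu(x_q)\ge\frac12$.

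Finally, let $w=[tx_{q_A}+tx_{q_B}]$ and $w'=[tx_{q_A}-tx_{q_B}]$. Their values of $\mu$ are

$$1-\exp\big(-\alpha t^2\|z(x_{q_A})\pm z(x_{q_B})\|^2\big).$$

The squared norms are bounded and differ by $4\langle z(x_{q_A}),z(x_{q_B})\rangle$, and the first is at least two. The proposition follows from (4). ∎

### 3.4 Amplifying small differences

So far we have shown hardness only at inverse polynomial accuracy. We now construct a threshold test for small values of $\mu$ and then move $w$ and $w'$ into its range.

#### 3.4.1 A threshold test

A second difference essentially squares a small distance. Davidson and Dym [7] iterate this effect to construct graphs that smooth message passing networks barely separate. We use it to enlarge relative differences.

For a pair $x$ and $t\ge1$, consider the pair $\big[t[x+x^+]-t[x+x^-]\big]$. Its three intermediate terms have collinear positions with spacing $\|z(x)\|$. Its value of $\mu$ is therefore $s_t(\mu(x))$, where

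$$s_t(\mu)=1-\exp(-\alpha t^2g(\mu)),\qquad g(\mu)=6-8e^{-2\alpha\mu}+2e^{-8\alpha\mu}.$$

The function $g$ is increasing and analytic, with $g(\mu)=48\alpha^2\mu^2+O(\mu^3)$. We can thus fix a rational $\eta\in(0,\frac1{10}]$ such that $s_1(\eta)\le\eta/2$ and $\mu g'(\mu)/g(\mu)\ge1.9$ on $(0,\eta]$.

**Lemma 10.** Fix $\varepsilon>0$ and $0<c\le\eta/16$. Given a sufficiently large integer $L$ and an $O(L)$-bit rational $\theta\in[c,\eta]$, we can construct in time $\operatorname{poly}(L)$ a circuit of size $O(L)$ and constant fan that maps any pair $x$ to a pair $\hat x$ with

$$\mu(x)\ge\theta\ \Rightarrow\ \mu(\hat x)\ge1-\varepsilon,\qquad\quad\mu(x)\le\theta-2^{-L}\ \Rightarrow\ \mu(\hat x)\le2^{-L}.$$

*Proof.* Put $\theta_0=\theta$, and suppose $\theta_k\in[c,\eta]$. We have $s_1(\theta_k)\le\eta/2$ and $s_{t+1}\le4s_t$, and $s_t(c)\to1$ as $t\to\infty$. Hence some $t$ bounded by a constant satisfies $s_t(\theta_k)\in(\eta/8,\eta/2]$. Evaluation to constant accuracy finds a bounded $t_k$ with

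$$\theta_{k+1}:=s_{t_k}(\theta_k)\in[\eta/16,\eta].$$

We take $4L$ such steps. The maps have bounded derivatives, so working with $O(L)$ bits maintains the required accuracy.

For $0<\mu\le\theta_k$, put $y=\alpha t_k^2g(\mu)$. Then

$$\frac{\mu\,s_{t_k}'(\mu)}{s_{t_k}(\mu)}=\frac{\mu g'(\mu)}{g(\mu)}\cdot\frac{y}{e^y-1}\ge1.9\,e^{-y}\ge1.9(1-\eta)>\frac32.$$

Integration gives

$$\frac{s_{t_k}(\mu)}{\theta_{k+1}}\le\Big(\frac{\mu}{\theta_k}\Big)^{3/2}\qquad(0\le\mu\le\theta_k).\tag{6}$$

Apply the $4L$ corresponding gadgets to $x$, and call the result $\tilde x$. If $\mu(x)\ge\theta$, monotonicity gives $\mu(\tilde x)\ge\theta_{4L}\ge\eta/16$. If $\mu(x)\le\theta-2^{-L}$, then (6) gives

$$\mu(\tilde x)\le(1-2^{-L})^{(3/2)^{4L}}\le\exp(-2^L).$$

Put $\hat x=[t\tilde x]$ for a constant $t$ with $\exp(-\alpha t^2\eta/8)\le\varepsilon$. Both implications follow from (2). ∎

#### 3.4.2 Reaching the range of the test

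Lemma 10 needs values of $\mu$ below $\eta$. For large $\alpha$ it is not obvious that small positive values occur at all, because multiplicities are integers. We obtain them by a volume argument.

**Lemma 11.** Let $0<\rho<1$ and $\zeta>0$. There are an integer $D$ and a circuit with two levels above inputs $y_s$, $s\in\{+,-\}^{D+1}$, with the following property. If $\kappa(y_s,y_{s'})=\rho^{\operatorname{dist}(s,s')}$ for the Hamming distance, then the output pair $\tau$ satisfies $0<\mu(\tau)<\zeta$.

*Proof.* Put $r=2^D$. The vectors $b_s=f(y_{s+})-f(y_{s-})$, $s\in\{+,-\}^D$, have Gram matrix

$$(2-2\rho)\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{\otimes D}.$$

They generate a lattice of rank $r$ and covolume $v^r$, where $v=\sqrt{2-2\rho}\,(1-\rho^2)^{D/4}$.

Choose an integer $J\ge1$ such that $B=3(J+1)$ satisfies $B^2e^{3\alpha}2^{-J}<1$, and put $M=B^{2r}$. For large $D$ we have $v\le B^{-2}$. By averaging over translations, some unit cube in the span of the lattice then contains at least $v^{-r}\ge M$ lattice points.

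Choose $M$ of them, and let the integer $\Lambda$ bound the absolute values of all their coefficients. Represent the point $\sum_sc_sb_s$ by the term with $\Lambda+c_s$ copies of $y_{s+}$ and $\Lambda-c_s$ copies of $y_{s-}$. The resulting terms $X_1,\dots,X_M$ have equal arity, and their positions are a common translate of the chosen points. Hence $\kappa(X_i,X_j)=\exp(-\alpha\|\xi_i-\xi_j\|^2)$ for distinct points $\xi_i\in[0,1]^r$.

This kernel has the Taylor feature map

$$\xi\mapsto e^{-\alpha\|\xi\|^2}\bigoplus_{j\ge0}\sqrt{(2\alpha)^j/j!}\;\xi^{\otimes j}.$$

Split each feature vector into a *head*, with $j\le Jr$, and a *tail*. The squared norm of the tail is $\Pr[Z>Jr]$ for a Poisson variable $Z$ of mean $2\alpha\|\xi\|^2\le2\alpha r$. By Markov's inequality for $4^Z$, the tail has norm at most $(e^{3\alpha}2^{-J})^r$. The heads consist of symmetric tensors, so they lie in a space of dimension

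$$\binom{r+Jr}{r}\le(e(J+1))^r\le\sqrt M.$$

In an orthonormal basis of this space, the $2^M$ subset sums of the heads have coordinates in $[-M,M]$. They occupy at most $(2M^2+1)^{\sqrt M}$ cells of a grid of width $1/M$. For large $D$ we have $(M+1)(2M^2+1)^{\sqrt M}<2^M$. Thus two different subsets of $\{X_1,\dots,X_M\}$ of equal size have their sums in the same cell. Let $\tau$ be this pair of subsets. Then

$$\|\partial\tau\|\le M^{-3/4}+(B^2e^{3\alpha}2^{-J})^r,$$

which tends to zero as $D$ grows. Moreover, $\partial\tau\ne0$ by linear independence of Gaussian feature vectors. ∎

**Proposition 12.** There is a rational constant $c\in(0,\eta/16]$ such that, for sufficiently large $h$, Proposition 9 also holds with $2c\le\mu(w)\le\eta$ in place of $\mu(w)\ge\frac12$.

*Proof.* The map $\mu\mapsto1-\exp(-2\alpha T^2\mu)$ sends $[\frac12,1]$ into itself and has derivative at most $2/e$ there. Let $\mu_*$ be its fixed point in this interval. Fix the circuit of Lemma 11 for $\rho=e^{-2\alpha\mu_*}$ and $\zeta=\eta/(8\alpha^2)$. It depends only on $\alpha$.

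Run the construction of Proposition 9 with $D+1$ additional independent pairs. Carry these up to the level of $w$ by $e\mapsto[Te]$. This takes more than $2h$ steps, so their values of $\mu$ tend to $\mu_*$ as $h\to\infty$.

Let $y_s$ contain one component of each additional pair, selected by $s$. By independence, $\kappa(y_s,y_{s'})$ is the product of $e^{-2\alpha\mu(e)}$ over the additional pairs $e$ at which $s$ and $s'$ differ. It therefore tends to $\rho^{\operatorname{dist}(s,s')}$. Apply the fixed circuit to these terms. Its output value $\mu(\tau)$ depends continuously on their kernel matrix. For large $h$ it thus lies between a positive constant and $\zeta$.

Carry $w$ through these three levels by $x\mapsto[tx]$, with $t$ the arity of the level, to obtain $\tilde w$. The symmetry $\sigma_0$ negates $z(\tilde w)$ and fixes $z(\tau)$. By (3) and (2),

$$\mu(\tilde w*\tau)=1-\exp\big(-4\alpha\,\mu([\tilde w])\,\mu([\tau])\big)\le8\alpha^2\mu(\tau)\le\eta.$$

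As a function of $\mu(w)$, this is a composition of five maps $\mu\mapsto1-e^{-a\mu}$, each with $a$ between two positive constants. It fixes zero, and its derivative on $[0,1]$ is at least a positive constant. Treating $w'$ in the same way applies the same function to $\mu(w')$. Hence $\tilde w*\tau$ and $\tilde w'*\tau$ are the required pairs. ∎

### 3.5 The lower bound

*Proof of Theorem 2.* The fans in Proposition 12 and Lemma 10 are bounded by a constant $F$ depending only on $\alpha$ and $\varepsilon$. Put $\Delta=2F$. We may assume $\delta<1$. Consider Orthogonal Vectors in a dimension $d=O(\log N)$ for which OVH excludes time $O(N^{2-\delta/2})$. Then $h=O(\log N)$.

Let $w,w'$ be the pairs of Proposition 12. For a suitable $L=O(\log N)$, the instance is decided once $\max(\mu(x),c)$ is known to within $2^{1-L}$ for both $x\in\{w,w'\}$.

We find each value by bisection of $[c,\eta]$. For the current midpoint $\theta$, append the circuit of Lemma 10 to $x$ and apply Lemma 6. This gives an unlabeled graph of maximum degree at most $\Delta$, with $N\le n=O(N\log^4N)$ and depth $\ell\le C\log n$ for a suitable $C$. The graph has nodes $u,v$ with $R_\ell(u,v)=1-\mu(\hat x)$.

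Suppose a distinguishing algorithm with running time $O(n^{2-\delta})$ exists. Run it on this input, stopping it with an arbitrary answer if it exceeds its time bound. By Lemma 10, even if the input satisfies neither alternative,

- the answer "at least $1-\varepsilon$" implies $\mu(x)<\theta$;
- the answer "at most $\varepsilon$" implies $\mu(x)>\theta-2^{-L}$.

Keep the lower or upper half of the interval accordingly. The current interval $[a,b]$ always satisfies $a-2^{-L}\le\max(\mu(x),c)\le b$, so $L$ steps suffice.

Taking a majority over $O(\log L)$ runs per step makes all these implications hold with probability at least $2/3$. The total time is $N^{2-\delta}\operatorname{polylog}N=O(N^{2-\delta/2})$, contradicting OVH. ∎

In particular, under OVH no approximate feature map for $R_\ell$ with additive error $0.49$ can be computed in time $n^{2-\delta}\operatorname{poly}(\ell)$, even on unlabeled graphs of bounded degree.

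## 4 The cost of comparing graphs

The graph kernel sums over all node pairs, so a single hard pair could be negligible. We therefore consider the average

$$\bar K_\ell(G,H)=\frac{K_\ell(G,H)}{|V(G)|\,|V(H)|}\in[0,\ell+1].$$

Without re-encoding, this average can be estimated to within $\varepsilon$ in $(n+m)\operatorname{poly}(\ell,1/\varepsilon)$ operations, by sampling node pairs and applying Proposition 3 to each walk length. With re-encoding, averaging does not help.

**Theorem 13.** Assume OVH. For every rational $\alpha>0$ and every $\delta>0$ there is a $C$ such that no algorithm with running time $O(n^{2-\delta})$ approximates $\bar K_\ell(G,H)$ to within $1/5$. This holds for unlabeled graphs with $n$ nodes and $O(n)$ edges, and $\ell\le C\log n$.

*Proof.* We implement the threshold tests of Section 3.5 with the graph kernel. Use Lemma 10 with $\varepsilon=\frac12$. Apply Lemma 6 with a constant $F$ so large that $\mu(\hat x)\ge\frac12$ implies $\mu([F[2\hat x]])\ge0.9$. Let the resulting graph have $n_0$ nodes and top layer $\ell-2$. We add two layers.

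The first has $F$ positive and $F$ negative nodes. Join each positive node to two representatives of the gate $\hat x^+$, and each negative node to two representatives of the gate $\hat x^-$. Join every new node also to one representative of each other top gate, including the dummies. Since each gate has $2F$ representatives, this can be done with exactly one new neighbor per representative.

The second layer has two groups of $\ell^2n_0$ nodes. Join the first group completely to the positive nodes and the second to the negative nodes.

The resulting graph $G$ is layered and has $n=N\operatorname{polylog}N$ nodes and $O(n)$ edges. By Lemma 5, $R_i\equiv1$ on its last layer for $i<\ell$. On that layer, $R_\ell$ is $1$ within each group and $1-\mu([F[2\hat x]])$ between the groups. All other nodes form an $O(\ell^{-2})$ fraction of $G$. Hence

$$\bar K_\ell(G,G)=\ell+1-\tfrac12\mu([F[2\hat x]])\pm O(1/\ell).$$

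This is at most $\ell+0.55+o(1)$ if $\mu(x)\ge\theta$, and at least $\ell+1-o(1)$ if $\mu(x)\le\theta-2^{-L}$. An estimate with error $1/5$ separates the two cases, and the bisection proceeds as before. ∎

## 5 Conclusion and future work

Under OVH, the quadratic cost of the product graph is unavoidable for the re-encoded walk kernel. Removing labels, bounding the degree and accepting a large constant error do not lower the exponent of node comparison. Giving up either non-strict comparison or re-encoding makes approximation near-linear.

The bounds are asymptotic and concern the worst case. The degree bound obtained through Lemma 11 grows very quickly with $\alpha$, so our results do not predict running times on current benchmarks. Two questions remain open: whether fast approximation is possible for a constant number of iterations on graphs of unbounded degree, and whether the factor $\ell$ in the running time $O(\ell n^2)$ is necessary.
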